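# On the approximability of dynamic vector bin packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study offline dynamic vector bin packing (DVBP) with $n$ requests and a fixed number $d$ of resources. Unless FPT = W[1], no polynomial-time algorithm has an asymptotic approximation ratio below $\lfloor d/8\rfloor/2$. Under this assumption, the ratio $O(d)$ of a simple online algorithm is optimal up to a constant factor even offline, although static vector bin packing admits ratio $\ln d+O(1)$. We also show that DVBP admits ratio $\ln d+20$ in time $n^{O(\log\log n)}$ times a polynomial, or in polynomial time with $O(d^2\log n)$ additional bins.

## 1. Introduction

In dynamic bin packing, which goes back to Coffman, Garey, and Johnson [10], each item occupies its bin only during a given time interval. With several resources, the problem models the placement of virtual machines on servers without migration.

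**Problem 1.1** (Dynamic vector bin packing (DVBP)).

*Input:* A capacity $b\in\mathbb N^d$ and $n$ requests. Request $i$ has a demand $a^{(i)}\in\mathbb N^d$ with $a^{(i)}\le b$ and is *active* at the time instants $t\in\mathbb N$ with $s^{(i)}\le t<e^{(i)}$.

*Find:* An assignment of the requests to the minimum number OPT of bins such that, at all times, the demands of the active requests in each bin sum to at most $b$.

**Definition 1.2** (height, static, laminar). The *height* $h$ is the largest number of simultaneously active requests. An instance is *static* if all time intervals coincide. It is *laminar* if any two time intervals are nested or disjoint.

Cloud providers have to solve DVBP online and need good offline solutions to evaluate their heuristics. With this motivation, van Bevern, Melnikov, Smirnov, and Tsidulko [8] studied data reduction for offline DVBP. They showed that the problem is solvable in $h^{O(h)}\cdot\mathrm{poly}$ time and gave evidence against approximate kernels of size polynomial in $h$. We address the question underlying their work: how much closer to OPT can an efficient algorithm get by knowing the future?

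For static instances, this knowledge helps a great deal. Online algorithms have ratio $\Omega(d/\log^2 d)$ [3, 4]. Offline, for fixed $d$, the asymptotic ratio $\ln d+1+\varepsilon$ is attainable in polynomial time [5], and the order $\log d$ is optimal unless P = NP [19]. Hardness within a power of $d$ arises only when $d$ is part of the input [9].

For dynamic instances with $d=1$, Kar, Khan, and Wiese [15] gave an asymptotic $(2+\varepsilon)$-approximation and excluded an asymptotic approximation scheme unless P = NP. Hwang [14] gave an approximation scheme for minimizing the peak load on a fixed number of machines in fixed dimension. For DVBP in fixed dimension, we are not aware of earlier bounds beyond the folklore ratio $O(d)$ and the lower bound $\Omega(\log d)$ inherited from static instances.

*Our results and outline of this work.* Section 2 collects notation and tools.

In Section 3, we prove that, unless FPT = W[1], no polynomial-time algorithm approximates DVBP in fixed dimension $d$ with an asymptotic ratio below $\lfloor d/8\rfloor/2$. The best ratio is then $\Theta(d)$, exponentially larger than in the static case. The lower bound persists for laminar instances, for algorithms running in $2^{O(h)}\cdot\mathrm{poly}$ time, and with $o(\log n)$ additional bins. The construction also shows, without any complexity assumption, that the configuration LP has integrality gap $\Omega(d)$.

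In Section 4, we show that slightly larger allowances remove this obstacle. For fixed $d$, ratio $\ln d+20$ is attainable in $n^{O(\log\log n)}\cdot\mathrm{poly}$ time, or in polynomial time with $O(d^2\log n)$ additional bins. Hence, for large $d$, our lower bound cannot be turned into NP-hardness unless NP has quasi-polynomial-time algorithms.

## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$. Numbers are encoded in binary, and $|I|$ is the encoding length of an instance $I$. The dimension $d$ is fixed. Constants in running times, including exponents, may depend on it.

### 2.1. Sizes and loads

The *size* of a request is the largest fraction of a resource that it demands. The *load* of a set of requests at time $t$ is the total size of those active at $t$. A bin always has load at most $d$, so an instance always has load at most $d\cdot\mathrm{OPT}$.

**Lemma 2.1** (folklore). *Requests whose load never exceeds $y$ can be packed online into at most $4y+1$ bins. In particular, $4d\cdot\mathrm{OPT}+1$ bins suffice online.*

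*Proof.* Process the requests by start time. Give each request of size above $1/2$ a bin of its own for its lifetime. Reusing these bins, we need at most $2y$ of them. Pack the other requests into separate bins by First Fit, keeping every load at most one. A new bin is opened only when all earlier ones have load above $1/2$, so at most $2y+1$ are opened. ∎

### 2.2. A parameterized gap problem

The assumption FPT ≠ W[1] says that the existence of an $R$-clique in an $N$-vertex graph cannot be decided in $f(R)N^{O(1)}$ time for any computable $f$.

**Definition 2.2.** An $R$-partite graph with parts $V_1,\dots,V_R$ is *$(g,r)$-separated* if, for any *lists* $\Lambda_j\subseteq V_j$ of size at most $r$, there are $g$ distinct indices such that no edge joins two of their lists.

The following is the "Baby PIH" theorem, stated for graphs. It builds on work of Barto and Kozik [7].

**Proposition 2.3** (Guruswami, Ren, and Sandeep [13, Theorem 2]). *Fix $r\ge1$. Unless FPT = W[1], no algorithm distinguishes $R$-partite graphs with an $R$-clique from $(2,r)$-separated ones in $f(R)N^{O(1)}$ time, for any computable $f$.*

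**Lemma 2.4.** *Proposition 2.3 holds with $(g,r)$ in place of $(2,r)$, for every fixed $g\ge2$.*

*Proof.* Let $u=\lceil\log_2 g\rceil$. Take a graph $G$ that has an $R$-clique or is $(2,2^ur)$-separated. Build a graph $G'$ with a part $V_{j_1}\times\dots\times V_{j_u}$ for each index $(j_1,\dots,j_u)\in[R]^u$. For two tuples from different parts, consider the first coordinate in which their indices differ. Join the tuples if their vertices in this coordinate are adjacent in $G$. The tuples over an $R$-clique of $G$ form an $R^u$-clique of $G'$.

Now let $G$ be separated, and fix lists of size at most $r$ in $G'$. We claim that each $\iota\in[R]^i$ has a set $E_\iota\subseteq[R]^u$ of $2^{u-i}$ extensions with no edges between their lists. The case $i=0$ shows that $G'$ is $(g,r)$-separated.

The claim is trivial for $i=u$, and we proceed downwards. For $i<u$ and $j\in[R]$, let $\Lambda_j\subseteq V_j$ collect the $(i+1)$-st vertices of all tuples in the lists of $E_{\iota j}$. Then $|\Lambda_j|\le2^ur$, so there are $j\ne j'$ with no edge between $\Lambda_j$ and $\Lambda_{j'}$. Take $E_\iota=E_{\iota j}\cup E_{\iota j'}$. ∎

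Adding parts that consist of one universal vertex preserves both cases. We may thus assume that $R$ exceeds any given constant.

### 2.3. Further tools

We need the following special case of Pippenger's covering theorem.

**Proposition 2.5** ([1, Theorem 4.7.1]). *For all $u\ge3$ and $\varepsilon>0$, there are $\gamma,\Delta_0>0$ such that the following holds for $\Delta\ge\Delta_0$. Suppose that all degrees of a $u$-uniform hypergraph on $\nu$ vertices lie in $[(1-\gamma)\Delta,(1+\gamma)\Delta]$, and that any two vertices share at most one edge. Then at most $(1+\varepsilon)\nu/u$ edges suffice to cover all vertices.*

**Proposition 2.6** (Antoniadis et al. [2]). *Given intervals and a number of colors, one can color the intervals in polynomial time so that, at each point, the numbers of intervals of any two colors differ by at most one.*

**Proposition 2.7** (van Bevern et al. [8, Theorem 3.1]). *DVBP is solvable in $h^{O(h)}\cdot\mathrm{poly}(|I|)$ time.*

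## 3. Hardness results

In this section, we prove our main theorem.

**Theorem 3.1.** *Fix $d\ge24$ and $1\le\alpha<\lfloor d/8\rfloor/2$. Unless FPT = W[1], no algorithm running in $2^{O(h)}\cdot\mathrm{poly}(|I|)$ time computes, for every laminar $d$-dimensional DVBP instance $I$, a number between $\mathrm{OPT}$ and $\alpha\cdot\mathrm{OPT}+o(\log n)$.*

The reduction is based on a game with $D=\lfloor d/8\rfloor$ rounds. In each round, an adversary presents $k$ subsets of axis-parallel lines in high-dimensional grids. Such subsets fit into one bin if they come from different rounds and pairwise intersect. Two of them pin their bin to a single point. By avoiding all pinned points, the adversary forces $Dk/2$ bins.

We restrict the adversary to moves that would do little harm to a packing encoding a clique of a given graph. If the graph has a clique, about $k$ bins then suffice. If it is separated, the adversary can still avoid all pinned points. Finally, we lay out all plays of the game along the time axis. This last step follows the way Krawczyk and Walczak [16] turn online coloring games into offline instances.

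Throughout the section, fix $D\ge3$ and an integer $g\ge2$, and put
$$J:=2Dg^2,\qquad q:=2^J .$$
Hidden constants may depend on $D$ and $g$, but not on the input graph or its number $R\ge g$ of parts.

### 3.1. Routes in the hypercube

We first need sets that can avoid prescribed elements and whose membership relation is described by few inequalities. We use a binary variant of the rectangle system of Pach and Tardos [18].

For $\kappa\in[J]$ and $z\in\{0,1\}^J$, the *arc* $(\kappa,z)$ leads from $z$ to the word obtained by flipping bit $\kappa$. Its *color* is $\kappa$. An *edge* is a pair of opposite arcs. The *route* from $x$ to $y$ consists of the arcs of the path that flips the bits in which $x$ and $y$ differ, in increasing order. A route has at most one arc of each color and may be empty.

**Lemma 3.2.**

(i) *For every set $F$ of edges, there are $q$ pairwise arc-disjoint routes that use no arc of an edge in $F$ and have the following property. For each $\kappa$, the number of these routes without an arc of color $\kappa$ is twice the number of edges of color $\kappa$ in $F$.*

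(ii) *There are integer-valued maps $\varphi_1,\dots,\varphi_4$ on arcs and $\psi_1,\dots,\psi_4$ on routes such that an arc $A$ lies on a route $S$ if and only if $\varphi_\nu(A)\le\psi_\nu(S)$ for all $\nu\in[4]$.*

*Proof.* (i) Put a token on each of the $q$ vertices. For $\kappa=1,\dots,J$, swap the tokens along every edge of color $\kappa$ that is not in $F$. After each step, every vertex carries exactly one token. The paths of the tokens are the required routes.

(ii) The arc $(\kappa,z)$ lies on the route from $x$ to $y$ if and only if $x$ ends with $z_\kappa\cdots z_J$ and $y$ begins with $z_1\cdots z_{\kappa-1}(1-z_\kappa)$. A word has a given prefix if and only if it lies lexicographically between the smallest and the largest completion of that prefix. This amounts to two inequalities. A suffix likewise gives two, reading words backwards. Replace words by their ranks, and negate both sides where an inequality points in the wrong direction. ∎

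### 3.2. Segments as requests

Let $T$ be a positive integer, to be chosen later. An *entry* is a pair consisting of an arc and a number in $[T]$. The maps $\varphi_\nu$ apply to an entry through its arc. A *position* is a pair $(\ell,j)\in[D]\times[R]$, and $\ell$ is its *level*. A *point* has one entry at each position, and the *grid* is the set of all points.

A *line* of position $(\ell,j)$ is obtained by fixing the entries at all other positions. Each position has
$$W_0:=(JqT)^{DR-1}$$
lines. A *segment* is specified by a line and a route. It contains those points of the line whose free entry has its arc on the route. It inherits the position and level of its line.

We work in several disjoint copies of the grid. The next lemma represents intersections of segments in a dimension that is independent of $R$.

**Lemma 3.3.** *In time polynomial in the number of segments, one can compute a capacity in $\mathbb N^{8D}$ and a demand in $\mathbb N^{8D}$ for each segment with the following property. Segments fit into one bin simultaneously if and only if they have distinct levels and pairwise intersect.*

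*Proof.* A *comparison of level $\ell$* is a condition $\varphi(w')\le\psi(w)$, where $w$ is a segment of level $\ell$, $w'$ is a segment of another level, and $\varphi,\psi$ map into a linearly ordered set. We define eight comparisons per level. Let $w$ have position $(\ell,j)$ and route $S$, and denote fixed entries by subscripts.

(a) *The segments lie in the same grid and agree at all positions outside level $\ell$, except for the position of $w'$.*

To express this, form a word from the name of the grid of $w$ and the entries of $w$ outside level $\ell$, in a fixed order. The segment $w'$ prescribes a prefix and a suffix of this word. As in Lemma 3.2(ii), this takes four comparisons.

(b) *For each $\nu\in[4]$, in lexicographic order,*
$$\bigl(\varphi_\nu(w'_{\ell,1}),\dots,\varphi_\nu(w'_{\ell,R})\bigr)\le\bigl(\varphi_\nu(w_{\ell,1}),\dots,\varphi_\nu(w_{\ell,j-1}),\psi_\nu(S),\infty,\dots,\infty\bigr).$$

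Condition (a) holds for both $(w',w)$ and $(w,w')$ exactly if the segments lie in the same grid and agree everywhere except at their own two positions. This means that their lines meet. In that case, the first $j-1$ components in (b) coincide. By Lemma 3.2(ii), condition (b) then says that the common point of the lines belongs to $w$. Thus $w$ and $w'$ intersect if and only if all comparisons hold in both directions.

Replace the values in each comparison by their ranks in $\{0,\dots,\rho\}$, where $\rho$ is the number of segments. Each comparison $(\varphi,\psi)$ of level $\ell$ becomes a resource of capacity $2D^{\rho+1}$, with demands
$$2D^{\rho+1}-(D-1)D^{\psi(w)}\ \text{ for $w$ of level $\ell$},\qquad D^{\varphi(w')}\ \text{ for all other } w'.$$
(Geometric scaling is used similarly in [18].) Two segments of level $\ell$ exceed this capacity. Among segments of distinct levels, at most $D-1$ are not of level $\ell$. On their own, these respect the capacity. Together with a segment $w$ of level $\ell$, they respect it if and only if each of them satisfies $\varphi(w')\le\psi(w)$. ∎

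**Lemma 3.4.** *Let $w_1,w_2,w_3$ be pairwise intersecting segments of distinct levels. Then $w_1\cap w_2$ is a single point, and this point lies in $w_3$.*

*Proof.* Let $i_1,i_2,i_3$ be the three positions. Lines of different positions share at most one point. Let $p\in w_1\cap w_2$, $p'\in w_1\cap w_3$, and $p''\in w_2\cap w_3$. The points $p$ and $p'$ agree outside $i_1$. At $i_1$, both agree with $p''$, since $i_1\notin\{i_2,i_3\}$. Hence $p=p'$. ∎

### 3.3. Colorings of lines

A *coloring* assigns a color in $[J]$ to each line. A line of color $\kappa$ has $q$ *slots*, one for each arc of color $\kappa$. The slot consists of the $T$ points of the line whose free entry has that arc.

Each position has $qW_0$ pairwise disjoint slots in a grid. For a random coloring, hardly more points are needed to meet the slots of all positions at once.

**Lemma 3.5.** *There is a number $T$, computable from $R$, with the following property. If the lines of a grid are colored independently and uniformly at random, then a smallest set of points meeting all slots has expected size at most $(1+1/g)qW_0$.*

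*Proof.* Form a $DR$-uniform hypergraph on the $DRqW_0$ slots. Each point that lies in a slot of every position yields a hyperedge consisting of these slots. Two slots share at most one point, and hence at most one hyperedge.

Fix a line and an arc, and consider the $T$ points of the line whose free entry has this arc. The $T(DR-1)$ lines of other positions through these points are distinct. Therefore, the number of these points that lie in a slot of every other position is binomially distributed with mean $\Delta=TJ^{1-DR}$. If the line and the arc define a slot, this number is its degree.

Take $\gamma$ from Proposition 2.5 for $u=DR$ and $\varepsilon=1/(2g)$. For fixed $R$, the probability of deviating from $\Delta$ by more than $\gamma\Delta$ decreases exponentially in $T$, by Chernoff's bound. The number of lines and arcs grows only polynomially in $T$. So, for large $T$, Proposition 2.5 applies with probability at least $1-1/(2gDR)$, and then $(1+1/(2g))qW_0$ points suffice. Otherwise, take one point per slot. This adds at most $qW_0/(2g)$ to the expectation.

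The expectation is computable for each $T$, so a suitable $T$ can be found by trying $T=1,2,\dots$ ∎

We will encode vertices by colorings so that each move of the adversary harms only a bounded number of vertices. A *penalty* is a map $\pi\colon[W]\times[J]\to\{0,\dots,q\}$ whose values sum to at most $JqW/(2g)$. It *hurts* a word $\sigma\in[J]^W$ if
$$\sum_{i=1}^W\pi(i,\sigma(i))>qW/g.$$
The next proof uses a potential argument known from list decoding [12].

**Lemma 3.6.** *Let $r_0:=4g^2(J^2+J+2)$, and let $W\ge4g^2\log_2N$ be a positive multiple of $4g^2$. In $2^{O(W)}$ time, one can compute words $\sigma_1,\dots,\sigma_N\in[J]^W$ such that each penalty hurts $\sigma_v$ for at most $r_0$ indices $v$.*

*Proof.* Put $\theta=2^{W/(4g^2)}\ge N$. For a uniformly random word, the sum above has $W$ independent terms in $[0,q]$ and mean at most $qW/(2g)$. By Hoeffding's inequality, a fixed penalty hurts the word with probability at most $\exp(-W/(2g^2))\le\theta^{-2}$.

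Choose the words one by one, each minimizing the potential $\sum_\pi\theta^{H(\pi)}$, where $H(\pi)$ counts the chosen words hurt by $\pi$. A random word would multiply the potential by at most $1+1/\theta\le1+1/N$ in expectation, so the best word does no worse. Initially, the potential is at most $(q+1)^{JW}\le2^{(J+1)JW}$. At the end, it is at most $3\cdot2^{(J+1)JW}\le\theta^{r_0}$. Hence $H(\pi)\le r_0$ for all $\pi$. Enumerating all words and penalties in each step takes $2^{O(W)}$ time in total. ∎

### 3.4. The reduction

Let $G$ be an $R$-partite graph with $N\ge2$ vertices and parts $V_1,\dots,V_R$. Choose $T$ by Lemma 3.5 and put
$$m:=4g^2\left\lceil\frac{\log_2N}{W_0}\right\rceil,\qquad W:=mW_0,\qquad k:=gqW.$$
Take $gm$ disjoint grids, arranged in $g$ *batches* of $m$ grids. In each batch, number the $W$ lines of each position by $1,\dots,W$. Use Lemma 3.6 to compute a word $\sigma_v$ for every vertex $v$.

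A *mask* $\mu$ is a coloring of a single grid, copied to all grids. We construct one DVBP instance $I_\mu$ for each mask.

*Colorings.* A vertex $v\in V_j$ defines a coloring $\chi_v$ of the lines of positions $(1,j),\dots,(D,j)$ in all batches. A line $\lambda$ with number $i$ gets the color $\sigma_v(i)+\mu(\lambda)$, computed modulo $J$.

*Blockers.* A *blocker* for batch $c$ and position $(\ell,j)$ is a set $F$ of at most $Dk/2$ pairs $(\lambda,e)$. Here, $\lambda$ is a line of this batch and position, and $e$ is an edge of the hypercube. For each of the $W$ lines $\lambda$, apply Lemma 3.2(i) to the edges paired with $\lambda$. The resulting routes define $q$ segments on $\lambda$. Thus, $F$ yields $qW$ pairwise disjoint segments.

Under a coloring, a segment is *lost* if its route has no arc with the color of its line. A segment that is not lost contains a slot. The blocker $F$ *hurts* a vertex $v\in V_j$ if more than $qW/g$ of its segments are lost under $\chi_v$. We claim that
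$$\text{each blocker hurts at most } r_0 \text{ vertices.}\tag{1}$$
Indeed, let $\pi(i,\kappa)$ count the segments on the $i$-th line $\lambda$ whose route lacks the color $\kappa+\mu(\lambda)$. By Lemma 3.2(i), these values sum to $2|F|\le Dk=JqW/(2g)$. So $\pi$ is a penalty, and it hurts $\sigma_v$ whenever $F$ hurts $v$.

*Moves.* A *move of level $\ell$* consists of distinct indices $j_1,\dots,j_g\in[R]$ and, for each $c\in[g]$, a blocker $F_c$ for batch $c$ and position $(\ell,j_c)$. It yields $k$ pairwise disjoint segments. The move is *admissible* if, for all $c\ne c'$, no vertex hurt by $F_c$ is adjacent to a vertex hurt by $F_{c'}$. Admissible moves exist, since empty blockers hurt no vertex.

*Requests.* The time instants of $I_\mu$ are the sequences $(\tau_1,\dots,\tau_D)$, where $\tau_\ell$ is an admissible move of level $\ell$, in lexicographic order. For every nonempty prefix $(\tau_1,\dots,\tau_\ell)$ and every segment of $\tau_\ell$, create a request with the demand from Lemma 3.3. It is active exactly at the time instants that extend this prefix. The instance is laminar and has height $Dk$.

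**Lemma 3.7.** *If $G$ has an $R$-clique, then $\mathrm{OPT}(I_\mu)\le(1+3D/g)k$ for some mask $\mu$.*

*Proof.* Let $v_1,\dots,v_R$ form a clique, with $v_j\in V_j$. Together, $\chi_{v_1},\dots,\chi_{v_R}$ color all lines. If $\mu$ is uniformly random, then so is the resulting coloring of each single grid. By Lemma 3.5 and linearity of expectation, there is a mask for which all slots of all grids are met by a set $X$ of at most
$$gm(1+1/g)qW_0=(1+1/g)k$$
points. Fix this mask.

Open one bin for each point of $X$. Every request whose segment is not lost contains a point of $X$. Put it into the bin of such a point. At any time, the active requests of one level belong to one move, so their segments are disjoint. Hence the active requests in a bin have distinct levels and a common point. They fit by Lemma 3.3.

Now consider an admissible move. The vertices $v_{j_1},\dots,v_{j_g}$ are pairwise adjacent, so $F_c$ hurts $v_{j_c}$ for at most one $c$. The move therefore has at most
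$$qW+(g-1)qW/g\le2k/g$$
lost segments. Reserve $2k/g$ further bins for each level, and give each lost request one of these bins for its lifetime. In total, we use at most $(1+1/g+2D/g)k$ bins. ∎

**Lemma 3.8.** *If $G$ is $(g,gr_0)$-separated, then $\mathrm{OPT}(I_\mu)\ge Dk/2$ for every mask $\mu$.*

*Proof.* Fix any feasible packing. We choose admissible moves $\tau_1,\dots,\tau_D$ one by one. Call the requests created for the chosen prefixes *selected*. They are simultaneously active at some time. We maintain that no bin contains more than two selected requests. Since $Dk$ requests are selected in the end, this proves the lemma.

Suppose that $\tau_1,\dots,\tau_{\ell-1}$ have been chosen. If a bin contains two selected requests, their segments have distinct levels and intersect, by Lemma 3.3. Call their unique common point *pinned*. At most $Dk/2$ points are pinned.

For each batch $c$ and each $j\in[R]$, define a blocker $F_{c,j}$ for position $(\ell,j)$ as follows. For every pinned point $p$ in batch $c$, it contains the pair $(\lambda,e)$, where $\lambda$ is the line of position $(\ell,j)$ through $p$, and $e$ is the edge containing the arc of $p_{\ell,j}$. By Lemma 3.2(i), no segment of $F_{c,j}$ contains a pinned point.

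Let $\Lambda_j\subseteq V_j$ be the set of vertices hurt by at least one of $F_{1,j},\dots,F_{g,j}$. By (1), we have $|\Lambda_j|\le gr_0$. Hence there are distinct $j_1,\dots,j_g$ with no edges between their lists. The blockers $F_{c,j_c}$ for $c\in[g]$ form an admissible move, which we choose as $\tau_\ell$.

By Lemmas 3.3 and 3.4, no newly selected request lies in a bin that already contains two selected requests. Any other bin gains at most one, since the new requests all have the same level. ∎

*Proof of Theorem 3.1.* Put $D=\lfloor d/8\rfloor$ and leave the remaining $d-8D$ resources unused. Choose $g$ such that $\alpha(1+3D/g)<D/2$. Apply the reduction to a graph that has an $R$-clique or is $(g,gr_0)$-separated.

Both $W_0$ and the number of masks are computable functions of $R$, and
$$R\le W_0\le W\le4g^2(\log_2N+W_0).$$
Each level has at most $(R\cdot2^{JqW/2})^g=2^{O(W)}$ moves. There are $O(RW)$ segments, so each demand has $O(RW)$ bits. Thus each $I_\mu$ has size $2^{O(W)}$ and height $O(W)$. Constructing all instances and running the presumed algorithm on them takes $f(R)N^{O(1)}$ time for a computable $f$.

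Since $\log n=O(k)$ and $k\ge R$, the term $o(\log n)$ is smaller than $(D/2-\alpha(1+3D/g))k$ once $R$ exceeds a constant. By Lemmas 3.7 and 3.8, the algorithm then returns a number below $Dk/2$ for some mask if and only if the graph has an $R$-clique. Lemma 2.4 gives FPT = W[1]. ∎

### 3.5. Consequences for data reduction and LP bounds

An *$\alpha$-approximate preprocessing* [17] reduces an instance in polynomial time, and lifts any $\beta$-approximate solution of the reduced instance to an $\alpha\beta$-approximate solution in polynomial time.

**Corollary 3.9.** *Let $d$ and $\alpha$ be as in Theorem 3.1. Unless FPT = W[1], no $\alpha$-approximate preprocessing for $d$-dimensional DVBP always leaves only $O(h)$ requests.*

*Proof.* Dynamic programming over subsets of requests would solve the reduced instance optimally in $2^{O(h)}\cdot\mathrm{poly}(|I|)$ time. ∎

The *configuration LP* underlies branch-and-price solvers for temporal bin packing [11]. It assigns nonnegative weights of minimum total to the sets of requests that fit into one bin, covering each request with weight at least one.

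**Corollary 3.10.** *Let $d$ and $\alpha$ be as in Theorem 3.1. There are laminar $d$-dimensional instances with arbitrarily large OPT in which OPT exceeds $\alpha$ times the value of the configuration LP.*

*Proof.* Use the construction without a graph: take $R=g$ and any $m$, and declare all moves admissible. The proof of Lemma 3.8, with $j_c=c$, gives $\mathrm{OPT}\ge Dk/2$.

Color all lines uniformly at random, and pack the requests that are not lost as in Lemma 3.7. This uses at most $(1+1/g)k$ bins in expectation. Let $\varepsilon=g^{-1/2}$. Give each set of requests the expected number of bins with exactly this content, divided by $1-\varepsilon$, as its weight. This covers every request whose route has at least $(1-\varepsilon)J$ arcs.

The routes of a move lack at most $gDk$ colors in total. So at most $gDk/(\varepsilon J)=\varepsilon k/2$ of them have fewer than $(1-\varepsilon)J$ arcs. All such requests fit into $D\varepsilon k/2$ further bins. The LP value is thus at most
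$$\left(\frac{1+1/g}{1-\varepsilon}+\frac{D\varepsilon}2\right)k,$$
and the factor in parentheses tends to one as $g\to\infty$. ∎

## 4. Logarithmic approximation ratios

We now show that the ratio of the static problem can be recovered, up to an additive constant, just outside the scope of Theorem 3.1.

**Theorem 4.1.** *For each fixed $d$, every DVBP instance $I$ can be packed*

(i) *into at most $(\ln d+19)\,\mathrm{OPT}+16d^2\ln n$ bins in polynomial time, and*

(ii) *into at most $(\ln d+20)\,\mathrm{OPT}$ bins in $n^{O(\log\log n)}\cdot\mathrm{poly}(|I|)$ time.*

As in the static algorithms [5, 9], we spend about $\mathrm{OPT}\cdot\ln d$ bins to reduce the load by a factor of $d$. Here, the load has to drop at all times simultaneously, which costs the additive term.

Scale the capacity to $\mathbf 1=(1,\dots,1)$, discard zero demands, and write $|a|$ for the size of a demand $a$. We may assume that $k=\mathrm{OPT}$ is known, by trying all $k\in[n]$ and keeping the best feasible result. Put $\delta=1/(8d^d)$. A request is *small* if its size is at most $\delta$, and *large* otherwise.

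### 4.1. Small requests

We round demands to a bounded number of directions, as is done in vector scheduling [6].

**Lemma 4.2.** *The small requests can be packed into $8k$ bins in polynomial time.*

*Proof.* For each small demand $a$, round $|a|$ up to a power of two $x$. Round each component of $a/|a|$ up to a positive multiple of $1/d$, obtaining a vector $u$. Then
$$a\le xu\le2a+2|a|\mathbf 1/d.$$
The load is always at most $dk$, so the active rounded demands always sum to at most $4k\mathbf 1$.

For each pair $(x,u)$, distribute its requests over the $8k$ bins using Proposition 2.6. At any time, a bin has at most one more active request of each pair than the average bin. There are at most $d^d$ vectors $u$, and the distinct values of $x$ sum to at most $4\delta$. Each resource of each bin is therefore used to an extent of at most $4k/(8k)+4\delta d^d=1$. ∎

### 4.2. Greedily packing large requests

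We choose bins greedily using an exponential potential, in the manner of Young [20].

**Lemma 4.3.** *In polynomial time, one can fill $\lceil k(\ln d+1)\rceil$ bins with large requests so that the remaining large requests always have load at most $2k+4d^2\ln n$.*

*Proof.* Give a large demand $a$ the integer *volume* $\lceil|a|/\delta\rceil\le2|a|/\delta$. The active volume in a bin is at most $M:=2d/\delta$. Let $\eta=\ln(1+1/(dM))$, so that $1/(2dM)\le\eta\le1/(dM)$.

It suffices to let $t$ range over the at most $n$ start times. Let $y_t$ be the volume of the unpacked large requests active at $t$, and put
$$\Phi=\sum_t\exp(\eta y_t),\qquad p_t=\frac{\exp(\eta y_t)}{\Phi},\qquad\Psi=\frac1\eta\ln\frac\Phi n .$$
Initially, $\Psi\le Mk$. The distribution $p$ has entropy at most $\ln n$, which gives $\sum_tp_ty_t\ge\Psi$.

In each round, fill one bin with unpacked large requests so as to maximize $\sum_tp_t\Delta_t$, where $\Delta_t$ is the volume of the bin at time $t$. This objective is a sum of weights of individual requests, and the weights are rational numbers of polynomial length. A bin holds at most $d/\delta$ large requests at a time. Hence an optimal choice is found in polynomial time by dynamic programming over time, with the set of active chosen requests as the state.

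The unpacked requests fit into $k$ bins, so the chosen bin satisfies
$$\sum_tp_t\Delta_t\ge\frac1k\sum_tp_ty_t\ge\frac\Psi k.$$
Put $\gamma=1-1/(2d)$. Since $\eta\Delta_t\le1/d$, we have $\exp(-\eta\Delta_t)\le1-\gamma\eta\Delta_t$. The new value of $\Psi$ is therefore
$$\Psi+\frac1\eta\ln\sum_tp_t\exp(-\eta\Delta_t)\le\Psi-\gamma\sum_tp_t\Delta_t\le\left(1-\frac\gamma k\right)\Psi .$$
As $\gamma(\ln d+1)\ge\ln d$, we end with $\Psi\le Mk/d$. The remaining load at time $t$ is then at most
$$\delta y_t\le\delta\left(\Psi+\frac{\ln n}\eta\right)\le2k+4d^2\ln n.\qquad∎$$

*Proof of Theorem 4.1.* (i) Apply Lemmas 4.2 and 4.3, and pack the remaining requests by Lemma 2.1. The number of bins is at most
$$8k+\bigl(k(\ln d+1)+1\bigr)+\bigl(8k+16d^2\ln n+1\bigr)\le(\ln d+19)k+16d^2\ln n.$$

(ii) If the large requests have height above $(d/\delta)\cdot16d^2\ln n$, then $\mathrm{OPT}>16d^2\ln n$ and (i) suffices. Otherwise, their height is $O(\log n)$, and Proposition 2.7 packs them optimally in $n^{O(\log\log n)}\cdot\mathrm{poly}(|I|)$ time. Together with Lemma 4.2, this uses at most $9\,\mathrm{OPT}$ bins. ∎

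## 5. Conclusion

Unless FPT = W[1], the best asymptotic polynomial-time approximation ratio for DVBP in fixed dimension is $\Theta(d)$. In the worst case, an efficient offline benchmark then has a guarantee only a constant factor better than that of a simple online algorithm. With $n^{O(\log\log n)}\cdot\mathrm{poly}$ time, the ratio drops to $\ln d+O(1)$. By Sandeep's static lower bound [19], this order is optimal unless NP has quasi-polynomial-time algorithms.

These are worst-case results. Our hard instances use large numbers and have $\mathrm{OPT}=O(\log n)$ whenever they witness a gap well above $\ln d$. The running-time exponents of our algorithms grow quickly with $d$. Moreover, Theorem 3.1 says nothing about $d<24$, which includes the dimensions $2$ and $5$ of the cloud traces studied in [8]. We leave open the best ratios in these dimensions, and whether the exponent $\log\log n$ is necessary.
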